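# A STRONGLY CONVERGENT INERTIAL METHOD FOR SPLIT EQUALITY FIXED POINT PROBLEMS, WITH OPTIMAL EVALUATION COUNTS FOR HÖLDER PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit inertial algorithm for the split equality fixed point problem in real Hilbert spaces. If the problem is consistent and the pseudocontractive self-mappings $T_1,T_2$ are continuous, it converges strongly to the solution nearest to a given point. It uses no modulus of continuity and no operator norm. If $I-T_i$ is $\nu_i$-Hölder continuous, it brings the three residuals below $\varepsilon$ with $O(\varepsilon^{-4/(1+\nu_i)})$ evaluations of $T_i$ and $O(\varepsilon^{-1})$ applications of the linear mappings. In infinite-dimensional spaces these worst-case orders are optimal, for $T_1$ and $T_2$ among randomized methods and for the linear mappings among deterministic ones. We also treat arbitrary moduli of continuity and unequal tolerances. When the fixed point tolerances are small enough relative to the coupling tolerance, the upper and lower bounds agree up to absolute constants and an additive term independent of the distance to the solution set.

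**Key Words and Phrases:** Fixed point, Hilbert space, inertial method, pseudocontractive mapping, split equality, modulus of continuity, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 65J15, 90C60.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space. Given $T\colon C\to C$, write $A=I-T$ and let $F(T)$ be the set of fixed points. We call $T$

i. *pseudocontractive* if $A$ is monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge0\quad\text{for all }x,y\in C;\tag{1.1}$$

ii. *strictly pseudocontractive* if, for some $\gamma>0$, the left side of (1.1) is always at least $\gamma\|Ax-Ay\|^2$.

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ which vanishes at $0$ and is positive elsewhere. We say that $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in C$. The Hölder case is $\omega(t)=Lt^\nu$ with $0<\nu\le1$.

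**Remark 1.1.** If $T$ is uniformly continuous, then $A$ has a modulus. Indeed, since $C$ is convex, the least modulus of continuity of $A$ is subadditive, and it has a concave majorant at most twice as large [11, Chapter 2].

Let $T_1,T_2$ be self-mappings of sets $C\subset H_1$ and $D\subset H_2$, and let $B_i\colon H_i\to H_3$ be bounded linear mappings between real Hilbert spaces. The *Split Equality Fixed Point Problem* (SEFPP) asks for a point of
$$\Omega=\{(x,y)\in F(T_1)\times F(T_2):B_1x=B_2y\}.\tag{1.2}$$
For $B_2=I$ this is the split fixed point problem of Censor and Segal [7].

In 2013, Moudafi and Al-Shemas [16] obtained weak convergence for firmly quasi-nonexpansive mappings. Strictly pseudocontractive mappings were considered by Ma et al. [15], and quasi-pseudocontractive mappings by Chang et al. [8] and by Boikanyo and Zegeye [5].

In 2025, Belay, Zegeye and Boikanyo [4, Theorem 3.2] proved strong convergence to $P_\Omega(u,v)$, for a prescribed point $(u,v)$, when $T_1$ and $T_2$ are uniformly continuous pseudocontractive self-mappings. Their method combines an Armijo search with a Halpern step. Its inertial term must be negligible in comparison with the Halpern parameter, and no rate is given. Uniform continuity, on weakly compact sets, also appears in the 2026 line search theorem of Atenas et al. [2] for monotone inclusions, unless the step sizes stay away from zero.

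To discuss cost, call $(x,y)\in C\times D$ an *$(\varepsilon_1,\varepsilon_2,\delta)$-solution* if
$$\|x-T_1x\|\le\varepsilon_1,\qquad\|y-T_2y\|\le\varepsilon_2,\qquad\|B_1x-B_2y\|\le\delta.\tag{1.3}$$
For a single nonexpansive mapping, the optimal number of evaluations for residual $\varepsilon$ has order $\varepsilon^{-1}$ [14, 23]. For a single $\nu$-Hölder monotone variational inequality, $O(\varepsilon^{-2/(1+\nu)})$ evaluations give gap $\varepsilon$ [24]. These results do not determine the cost of (1.3), where the residuals must be small separately. This leads to the following question.

**Question 1.1.** *How many evaluations of $T_1$, of $T_2$ and of the linear mappings does (1.3) require for non-Lipschitz pseudocontractive mappings? Can one strongly convergent method attain all three numbers without knowing the moduli?*

Suppose that $I-T_i$ has modulus $\omega_i$, that $(x,y)\mapsto B_1x-B_2y$ has norm at most $\beta$, and that $\operatorname{dist}((u,v),\Omega)\le R$. Assume $3\varepsilon_i\le\omega_i(\delta/\beta)$ and $24\delta\le\beta R$, and define $h_i$ by
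$$h_i\,\omega_i(h_i)=\varepsilon_i\delta/\beta .$$
We show that, in infinite-dimensional spaces, the three numbers have the orders
$$R^2/h_1^2,\qquad R^2/h_2^2,\qquad\beta R/\delta .$$
The lower bounds hold for every modulus; the third is proved for deterministic methods. For general moduli, the first two upper bounds contain an additional term independent of $R$. This term is absorbed for all Hölder moduli, so that equal tolerances give $\varepsilon^{-4/(1+\nu_i)}$ and $\varepsilon^{-1}$.

The algorithm which attains these bounds converges strongly to $P_\Omega(u,v)$ for all continuous pseudocontractive self-mappings with $\Omega\ne\emptyset$. Thus the hypothesis of [4, Theorem 3.2] is weakened and its conclusion is made quantitative. The algorithm of [4] cannot attain the bounds: in the Hölder case it needs at least order $\varepsilon^{-4/(1+\nu_i)}$ applications of the linear mappings in the worst case (Remark 3.1).

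The construction uses several known ideas.

- The main loop is a variant of the mirror-prox sliding method of Lan and Ouyang [13], which places extragradient steps [12, 18] inside Nesterov's inertial scheme [20]. That paper finds weak solutions of Lipschitz variational inequalities on compact sets. Hölder versions of sliding for convex minimization and saddle point problems are given in [22, 25].
- The line search with an additive tolerance comes from [21, 24].
- The finishing procedure is a form of recursive regularization [1, 9].
- The outer projection is Haugazeau's; see [3].
- Hiding a chain of orthonormal vectors is a standard way to prove lower bounds [6, 19], and Theorem 3.5 adapts Nemirovski's bound for linear equations [17].

What we add is the passage to the separate residuals (1.3), a stopping rule which makes sliding strongly convergent, and the lower bound of Theorem 3.4.

## 2. Preliminaries

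In this section $K$ is a nonempty, closed and convex subset of a real Hilbert space $X$. We use the standard relations
$$\langle x-P_Kx,z-P_Kx\rangle\le0\qquad(z\in K),\tag{2.1}$$
$$2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2,\tag{2.2}$$
$$\|x-(1-\theta)y-\theta z\|^2=(1-\theta)\|x-y\|^2+\theta\|x-z\|^2-\theta(1-\theta)\|y-z\|^2.\tag{2.3}$$

**Lemma 2.1.** [10] *Let $S\colon K\to K$ be continuous, and suppose that $\langle Sx-Sy,x-y\rangle\le\kappa\|x-y\|^2$ on $K$ for some $\kappa<1$. Then $S$ has a unique fixed point.*

The next lemma is also known.

**Lemma 2.2.** *Let $T\colon K\to K$ be continuous and pseudocontractive, and let $A=I-T$.*

(1) *For $c\in K$ and $\lambda>0$ there is a unique $q=J_\lambda c\in K$ with $q+\lambda Aq=c$.*

(2) *$F(T)$ is closed and convex. If $x_n\in K$, $x_n\rightharpoonup x$ and $Ax_n\to0$, then $x\in F(T)$.*

*Proof.* For (1), apply Lemma 2.1 to $q\mapsto(c+\lambda Tq)/(1+\lambda)$. For (2), consider the closed convex set of all $x\in K$ such that $\langle Az,z-x\rangle\ge0$ for every $z\in K$. By (1.1) it contains $F(T)$ and the weak limits in question. If $x$ belongs to it, the choice $z=J_1x$ gives $z=x$, so $Ax=0$. □

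For a modulus $\omega$ and $\varepsilon,\ell>0$, put
$$h=\max\{t\in(0,\ell]:t\omega(t)\le\varepsilon\ell\},\qquad M=\min\{j\ge1:\omega((3/4)^j\ell)\le\varepsilon/2\}.\tag{2.4}$$
If $\varepsilon\le\omega(\ell)$, then $h\omega(h)=\varepsilon\ell$.

**Lemma 2.3.** *Suppose that $\omega(t)/t^\nu$ is nondecreasing for some $\nu\in[0,1]$, as is always the case for $\nu=0$.*

(1) *If $0<\gamma\le1$ and $\alpha=\gamma^{1/(1+\nu)}h$, then $\alpha\omega(\alpha)\le\gamma\varepsilon\ell$.*

(2) *If $\nu>0$, then $M=O_\nu(\ell^2/h^2)$.*

*Proof.* For (1), note that $\alpha\omega(\alpha)\le(\alpha/h)^{1+\nu}h\omega(h)$. By concavity $\omega(t)/t$ is nonincreasing, so $\omega(\ell)\le\ell\omega(h)/h\le\varepsilon\ell^2/h^2$. Hence $\omega((3/4)^j\ell)\le(3/4)^{j\nu}\varepsilon\ell^2/h^2$. For $\nu>0$ this gives $M=O_\nu(1+\log(\ell/h))$, which implies (2). □

Constants implied by $O(\cdot)$ are absolute, and those implied by $O_\nu(\cdot)$ depend only on $\nu$, unless we say otherwise.

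## 3. Main result

We work under the following assumptions.

**Conditions**

(C1) The sets $K_1=C\subset H_1$ and $K_2=D\subset H_2$ are nonempty, closed and convex.

(C2) Each $T_i\colon K_i\to K_i$ is continuous and pseudocontractive.

(C3) Each $B_i\colon H_i\to H_3$ is bounded and linear.

(C4) The set $\Omega$ in (1.2) is nonempty.

(C5) The positive tolerances $\varepsilon_{1,n},\varepsilon_{2,n},\delta_n$ tend to zero.

Write $H=H_1\times H_2$, $K=C\times D$, $A_i=I-T_i$ and $B(x,y)=B_1x-B_2y$. The components of $z\in H$ are $z^{(1)}$ and $z^{(2)}$. By Lemma 2.2, $\Omega$ is closed and convex.

The algorithm calls two procedures, each of which involves only one of the mappings. The first approximates a resolvent.

**Procedure $\mathcal E_i(\lambda,\rho,c,\xi)$**, for $\lambda,\rho>0$, $c\in H_i$ and $\xi\in K_i$.

Put $Gp=\lambda A_ip+p-c$, and start with $\xi_0=\xi$, $l=0$ and $t=1/2$. A *trial* computes $p=P_{K_i}(\xi_l-tG\xi_l)$ and tests
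$$t^2\|Gp-G\xi_l\|^2\le\|p-\xi_l\|^2+2t\rho^2.\tag{3.1}$$
If (3.1) fails, halve $t$. If it holds, set $t_l=t$, $p_l=p$ and $\xi_{l+1}=P_{K_i}(\xi_l-tGp)$, and increase $l$ by one. Repeat until the accepted $t_l$ sum to $1$. Return $(\bar p,\xi^+)$, where $\bar p=\sum t_lp_l$ and $\xi^+$ is the last $\xi_l$.

The running sum is always an integer multiple of the current $t$, so it cannot jump over $1$.

The second procedure turns a point close to its resolvent into a point with small residual.

**Procedure $\mathcal F_i(\lambda,r,\varepsilon,p)$**, for $\lambda,r,\varepsilon>0$ and $p\in K_i$.

Put $p_0=c_0=p$, $\tau_0=\lambda$, $r_j=(3/4)^jr$ and $\vartheta_j=\frac{3(j+8)}{4(j+6)}\in(0,1]$. For $j=0,1,\dots$, return $p_j$ if $\|A_ip_j\|\le\varepsilon$. Otherwise let $p_{j+1}$ be the first output of $\mathcal E_i(\tau_j,r_j/4,c_j,p_j)$, and set
$$\tau_{j+1}=\vartheta_j\tau_j,\qquad c_{j+1}=\vartheta_jc_j+(1-\vartheta_j)p_{j+1}.$$

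Below, $s_k=k(k+1)/2$.

**Algorithm 3.1**

**Initialization:** Choose any $(u,v)\in H$ and $\beta_0>0$. Set $a_1=(u,v)$, $\beta=\beta_0$ and $n=1$.

**Step 1:** Set $\ell=\delta_n/\beta$, $d=\ell/100$ and $\lambda_i=\ell/\varepsilon_{i,n}$. Set $p_0=\bar p_0=\bar p_{-1}=a_n$, $\xi_0=P_Ka_n$ and $k=1$.

**Step 2:** Compute
$$w_k=\bar p_{k-1}+\frac{k-2}{k+1}(\bar p_{k-1}-\bar p_{k-2}),\qquad b_k=Bw_k,\qquad c_k=p_{k-1}-\frac{k}{2\beta^2}B^*b_k.$$

**Step 3:** For $i=1,2$, compute
$$(p_k^{(i)},\xi_k^{(i)})=\mathcal E_i\big(k\lambda_i,\ d\sqrt{k/2},\ c_k^{(i)},\ \xi_{k-1}^{(i)}\big).$$
Put $\bar p_k=s_k^{-1}\sum_{j=1}^kjp_j$ and $\bar b_k=s_k^{-1}\sum_{j=1}^kjb_j$. If one of the inequalities
$$\|B(p_k-p_{k-1})\|\le\beta\|p_k-p_{k-1}\|,\qquad\|B^*\bar b_k\|\le\beta\|\bar b_k\|\tag{3.2}$$
fails, double $\beta$ and return to Step 1.

**Step 4:** Compute $g_k=p_k+\xi_k-2a_n$ and
$$E_k=\tfrac12\|p_k-a_n\|^2+\tfrac12\|\xi_k-a_n\|^2+\frac{s_k}{4\beta^2}\big(\|B\bar p_k\|^2+\|\bar b_k\|^2\big).$$
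If $\max_{j\le k}E_j>2s_kd^2$, increase $k$ by one and return to Step 2.

**Step 5:** For $i=1,2$, compute $z^{(i)}=\mathcal F_i(\lambda_i,7d,\varepsilon_{i,n},\bar p_k^{(i)})$. If $\|Bz\|>\delta_n$, double $\beta$ and return to Step 1. Otherwise output $(x_n,y_n)=z_n=z$.

**Step 6:** If $k=1$, let $V_n=H$. If $k>1$, choose $j\le k-1$ with $E_j$ largest, and let
$$V_n=\{z\in H:\langle g_j,z-a_n\rangle\ge E_j-s_jd^2\}.$$
With $Q_n=\{z\in H:\langle a_1-a_n,z-a_n\rangle\le0\}$, set $a_{n+1}=P_{V_n\cap Q_n}a_1$. Increase $n$ by one and return to Step 1.

The projection onto two half-spaces in Step 6 has a closed form [3]. A *pass* runs from Step 1 to the next return to Step 1, and *stage $n$* consists of the passes with index $n$. We write $\ell_n$ and $k_n$ for the final values of $\ell$ and $k$ in stage $n$, and we put
$$\Delta_n=\|a_{n+1}-a_n\|,\qquad R_0=\operatorname{dist}((u,v),\Omega).$$

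**Lemma 3.1.** *Under (C1) and (C2), Procedure $\mathcal E_i$ terminates, and for every $z\in K_i$,*
$$\lambda\langle A_iz,\bar p-z\rangle+\langle\bar p-c,\bar p-z\rangle\le\tfrac12\|\xi-z\|^2-\tfrac12\|\xi^+-z\|^2+\rho^2.\tag{3.3}$$
*If $A_i$ has modulus $\omega$ and $\alpha>0$ satisfies $\lambda\alpha\omega(\alpha)\le\rho^2$, the procedure makes at most $8\max\{1,\rho^2/\alpha^2\}$ trials.*

*Proof.* For an accepted trial and $z\in K_i$, relations (2.1) and (2.2) give
$$2t_l\langle Gp_l,\xi_{l+1}-z\rangle\le\|\xi_l-z\|^2-\|\xi_{l+1}-z\|^2-\|\xi_l-\xi_{l+1}\|^2,$$
$$2t_l\langle G\xi_l,p_l-\xi_{l+1}\rangle\le\|\xi_l-\xi_{l+1}\|^2-\|p_l-\xi_{l+1}\|^2-\|\xi_l-p_l\|^2.$$
Moreover,
$$2t_l\langle Gp_l-G\xi_l,p_l-\xi_{l+1}\rangle\le t_l^2\|Gp_l-G\xi_l\|^2+\|p_l-\xi_{l+1}\|^2.$$
Adding these three inequalities and using (3.1), we get
$$2t_l\langle Gp_l,p_l-z\rangle\le\|\xi_l-z\|^2-\|\xi_{l+1}-z\|^2+2t_l\rho^2.\tag{3.4}$$

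Suppose that the procedure does not terminate. Then $t$ is halved infinitely often, and $\sum t_l\le1$. We claim that $\{\xi_l\}$, if infinite, converges in norm. By (1.1),
$$\langle Gp_l,p_l-z\rangle\ge\langle Gz,p_l-z\rangle+\|p_l-z\|^2\ge-\tfrac14\|Gz\|^2.$$
So (3.4) yields
$$\|\xi_j-z\|^2-\|\xi_l-z\|^2\le\big(2\rho^2+\tfrac12\|Gz\|^2\big)\sum_{m\ge l}t_m\qquad(j>l,\ z\in K_i).\tag{3.5}$$
The choice $z=\xi_0$ shows that $\|\xi_l-\xi_0\|$ is bounded and converges. Since $G$ is continuous at $\xi_0$, there is $\theta\in(0,1)$ such that $G$ is bounded on the set of points $(1-\theta)\xi_0+\theta\xi_l$, $l\ge0$. Substitute the $l$-th of these points for $z$ in (3.5). By (2.3), the left side equals
$$(1-\theta)\big(\|\xi_j-\xi_0\|^2-\|\xi_l-\xi_0\|^2\big)+\theta\|\xi_j-\xi_l\|^2,$$
and the right side tends to zero with $l\to\infty$. Hence $\{\xi_l\}$ is a Cauchy sequence.

Let $\xi_\infty$ be its limit, or its last term if the sequence is finite. On a neighbourhood of $\xi_\infty$ in $K_i$ we have $\|G\cdot\|\le\Gamma$ for some $\Gamma$. Since $t\to0$ and $\|p-\xi_l\|\le t\|G\xi_l\|$, in all late trials both $\xi_l$ and $p$ lie in this neighbourhood, and $4t^2\Gamma^2\le2t\rho^2$. These trials are accepted, a contradiction.

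Next, $\langle Gp_l,p_l-z\rangle\ge\lambda\langle A_iz,p_l-z\rangle+\langle p_l-c,p_l-z\rangle$, and the right side is convex in $p_l$. Summing (3.4) and applying Jensen's inequality proves (3.3).

Finally, let $t\le t_*:=\frac12\min\{1,\alpha^2/\rho^2\}$ and $s=\|p-\xi_l\|$. Then $t\lambda\omega(\alpha)\le\alpha/2$ and $t\|Gp-G\xi_l\|\le t\lambda\omega(s)+s/2$. If $s\ge\alpha$, then $\omega(s)\le s\omega(\alpha)/\alpha$, and this bound is at most $s$. If $s<\alpha$, its square is at most
$$2t^2\lambda^2\omega(\alpha)^2+s^2/2\le t\rho^2+s^2.$$
In both cases (3.1) holds. Therefore $t$ always exceeds $t_*/2$. There are at most $2/t_*$ accepted trials and at most $\log_2(1/t_*)\le2/t_*$ rejected ones. □

**Lemma 3.2.** *Assume (C1) and (C2), and let $J_\lambda$ be the resolvent of $A_i$. If $\|J_\lambda p-p\|\le r$ and $14r\le\lambda\varepsilon$, then $\mathcal F_i(\lambda,r,\varepsilon,p)$ terminates, and its output lies within $7r$ of $p$. If $A_i$ has modulus $\omega$, it stops no later than the first $j$ with $\omega(r_j)\le\varepsilon/2$.*

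*Proof.* The points $c_j$ lie in $K_i$, and
$$\tau_j=\lambda\Big(\frac34\Big)^j\frac{(j+6)(j+7)}{42},\qquad\sum_{j\ge0}\frac{r_j}{\tau_j}=\frac{7r}{\lambda}\le\frac\varepsilon2.\tag{3.6}$$
Put $q_j=J_{\tau_j}c_j$. We prove by induction that
$$\|p_j-q_j\|\le r_j,\qquad\|A_iq_j\|\le\sum_{l\le j}r_l/\tau_l.\tag{3.7}$$
For $j=0$ this follows from the hypothesis.

Assume (3.7), and put $g=p_{j+1}-q_j$ and $e=q_{j+1}-q_j$. Inequality (3.3) with $z=q_j$ gives
$$\|g\|^2\le\tfrac12r_j^2+\tfrac1{16}r_j^2=r_{j+1}^2.$$
Since $q_j+\tau_{j+1}A_iq_j=\vartheta_jc_j+(1-\vartheta_j)q_j$, we have
$$e+\tau_{j+1}(A_iq_{j+1}-A_iq_j)=(1-\vartheta_j)g.$$
The two terms on the left have nonnegative inner product. Hence $\tau_{j+1}\|A_iq_{j+1}-A_iq_j\|\le\|g\|$ and $\|e\|^2\le(1-\vartheta_j)\langle g,e\rangle$. The latter inequality implies $\|e\|^2\le2\langle g,e\rangle$, so that $\|p_{j+1}-q_{j+1}\|=\|g-e\|\le\|g\|$. This proves (3.7) for $j+1$.

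We also have $\|p_{j+1}-p_j\|\le r_j+r_{j+1}$, and these numbers sum to $7r$. If the procedure never stopped, $p_j$ and $q_j$ would converge to a common limit. Continuity, (3.6) and (3.7) would then give $\lim\|A_ip_j\|\le\varepsilon/2$, which is impossible. The last assertion follows from $\|A_ip_j\|\le\varepsilon/2+\omega(r_j)$. □

**Lemma 3.3.** *Assume (C1)–(C3), and put $\Lambda z=(\lambda_1A_1z^{(1)},\lambda_2A_2z^{(2)})$. Whenever a pass reaches Step 4 with index $k$, every $z\in K$ satisfies*
$$s_k\langle\Lambda z,\bar p_k-z\rangle+E_k\le\langle g_k,z-a_n\rangle+\frac{s_k}{2\beta^2}\langle\bar b_k,Bz\rangle+s_kd^2.\tag{3.8}$$

*Proof.* Let $1\le j\le k$. Add the inequalities (3.3) for $i=1,2$, insert the definition of $c_j$, and use (2.2). With $U_j=\frac12\|p_j-z\|^2+\frac12\|\xi_j-z\|^2$, this gives
$$j\langle\Lambda z,p_j-z\rangle+\frac j{2\beta^2}\langle b_j,Bp_j-Bz\rangle+\tfrac12\|p_j-p_{j-1}\|^2\le U_{j-1}-U_j+jd^2.\tag{3.9}$$
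We have $jp_j=s_j\bar p_j-s_{j-1}\bar p_{j-1}$. Applying this identity with index $j-1$, one checks that $s_jw_j=s_{j-1}\bar p_{j-1}+jp_{j-1}$; for $j=1$ both sides equal $a_n$. Thus $\bar p_j-w_j=(j/s_j)(p_j-p_{j-1})$, and
$$\begin{aligned}2j\langle b_j,Bp_j\rangle&=2s_j\langle b_j,B\bar p_j\rangle-2s_{j-1}\langle b_j,B\bar p_{j-1}\rangle\\&\ge s_j\|B\bar p_j\|^2-s_{j-1}\|B\bar p_{j-1}\|^2+j\|b_j\|^2-\frac{j^2}{s_j}\|B(p_j-p_{j-1})\|^2.\end{aligned}$$
By (3.2) and $j^2\le2s_j$, the subtracted last term is at most $2\beta^2\|p_j-p_{j-1}\|^2$.

Insert this in (3.9) and sum over $j$. Since $\sum_jj\|b_j\|^2\ge s_k\|\bar b_k\|^2$ and $U_0\le\|a_n-z\|^2$, we obtain
$$s_k\langle\Lambda z,\bar p_k-z\rangle+\frac{s_k}{4\beta^2}\big(\|B\bar p_k\|^2+\|\bar b_k\|^2-2\langle\bar b_k,Bz\rangle\big)\le\|a_n-z\|^2-U_k+s_kd^2.$$
Finally,
$$\|a_n-z\|^2-U_k=\langle g_k,z-a_n\rangle-\tfrac12\|p_k-a_n\|^2-\tfrac12\|\xi_k-a_n\|^2,$$
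and (3.8) follows. □

**Theorem 3.1.** *Under (C1)–(C4), every stage of Algorithm 3.1 terminates, and $z_n$ is an $(\varepsilon_{1,n},\varepsilon_{2,n},\delta_n)$-solution. The parameter $\beta$ is doubled finitely many times in the whole run, and never if $\beta_0\ge\|B\|$. Moreover,*
$$\|a_n-a_1\|\le R_0,\qquad\sum_n\Delta_n^2\le R_0^2,\tag{3.10}$$
$$k_n\le1+400\Delta_n/\ell_n,\qquad\|z_n-a_n\|\le8\Delta_n+\ell_n.\tag{3.11}$$

*Proof.* Suppose that $a_n$ is defined and $\Omega\subset Q_n$, as holds for $n=1$. Consider a pass of stage $n$.

We first show that the pass leaves Steps 2–4. If $z\in\Omega$, then $\Lambda z=0$ and $Bz=0$. So (3.8) shows that $\Omega$ is contained in each of the sets
$$W_j=\{z\in H:\langle g_j,z-a_n\rangle\ge E_j-s_jd^2\}.$$
Also $\|g_j\|\le2\sqrt{E_j}$. Suppose that Step 4 returns to Step 2 at index $k'$, and let $j\le k'$ maximize $E_j$. Then $E_j>2s_{k'}d^2\ge2s_jd^2$, so every $z\in W_j$ satisfies $2\sqrt{E_j}\|z-a_n\|\ge E_j/2$. Therefore
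$$\|z-a_n\|\ge\tfrac14\sqrt{E_j}>k'd/4\qquad(z\in W_j).\tag{3.12}$$
Since $\emptyset\ne\Omega\subset W_j$, this can happen for only finitely many $k'$.

Suppose next that the pass reaches Step 5 with index $k$. Then $E_j\le2s_kd^2$ for all $j\le k$. It follows that
$$\|\bar p_k-a_n\|\le2\sqrt{s_k}\,d,\qquad\|g_k\|\le3\sqrt{s_k}\,d,\qquad\max\{\|B\bar p_k\|,\|\bar b_k\|\}\le3\beta d.\tag{3.13}$$
Moreover, $E_k\ge\frac{s_k}{2\beta^2}\langle\bar b_k,B\bar p_k\rangle$. By (3.8), (3.2) and (3.13), every $z\in K$ satisfies
$$\begin{aligned}\langle\Lambda z,\bar p_k-z\rangle&\le\frac{\|g_k\|}{s_k}\big(\|z-\bar p_k\|+\|\bar p_k-a_n\|\big)+\frac{\|B^*\bar b_k\|}{2\beta^2}\|z-\bar p_k\|+d^2\\&\le5d\|z-\bar p_k\|+7d^2.\end{aligned}$$
By Lemma 2.2 there is $q\in K$ with $q+\Lambda q=\bar p_k$. The choice $z=q$ gives $\|q-\bar p_k\|^2\le5d\|q-\bar p_k\|+7d^2$, whence $\|q-\bar p_k\|\le7d$.

Since $14\cdot7d\le\ell=\lambda_i\varepsilon_{i,n}$, Lemma 3.2 applies to both components. Hence Step 5 produces a point $z\in K$ with
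$$\|A_iz^{(i)}\|\le\varepsilon_{i,n},\qquad\|z-\bar p_k\|\le49\sqrt2\,d\le70d.$$

If $\beta\ge\|B\|$, then (3.2) always holds and $\|Bz\|\le3\beta d+70\beta d\le\delta_n$. So $\beta$ is doubled only while $\beta<\|B\|$, and the stage terminates.

We have $\Omega\subset V_n\cap Q_n$. Thus $a_{n+1}$ exists, $\|a_{n+1}-a_1\|\le R_0$, and $\Omega\subset Q_{n+1}$ by (2.1). This completes the induction. Since $a_{n+1}\in Q_n$,
$$\|a_{n+1}-a_1\|^2\ge\|a_n-a_1\|^2+\Delta_n^2,$$
which gives (3.10).

Since $a_{n+1}\in V_n$, inequality (3.12) with $k'=k_n-1$ gives $(k_n-1)d\le4\Delta_n$; for $k_n=1$ this is trivial. That is the first part of (3.11). By (3.13),
$$\|z_n-a_n\|\le2k_nd+70d\le8\Delta_n+72d,$$
which gives the second part. □

**Theorem 3.2.** *Under (C1)–(C5), the sequence $\{(x_n,y_n)\}$ produced by Algorithm 3.1 converges in norm to $P_\Omega(u,v)$.*

*Proof.* Put $z^*=P_\Omega a_1$. We have $\Delta_n\to0$ and $\ell_n\le\delta_n/\beta_0\to0$. So (3.10) and (3.11) give $\limsup\|z_n-a_1\|\le R_0$.

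The three residuals of $z_n$ tend to zero. By Lemma 2.2 and the weak continuity of $B$, every weak cluster point of $\{z_n\}$ lies in $\Omega$. Its distance from $a_1$ is at most $R_0$, so it equals $z^*$. Hence $z_n\rightharpoonup z^*$, and
$$\limsup\|z_n-z^*\|^2=\limsup\big(\|z_n-a_1\|^2-2\langle z_n-a_1,z^*-a_1\rangle+R_0^2\big)\le0.\qquad\square$$

We turn to the cost. By Theorem 3.1, all but finitely many stages consist of a single pass, and all of them do if $\beta_0\ge\|B\|$.

**Theorem 3.3.** *Assume (C1)–(C4), and consider the last pass of stage $n$.*

(1) *It applies $B_1,B_2,B_1^*,B_2^*$ at most $O(1+\Delta_n/\ell_n)$ times.*

(2) *Suppose that $A_i$ has modulus $\omega$, and let $h,M$ be given by (2.4) with $\varepsilon=\varepsilon_{i,n}$ and $\ell=\ell_n$. Then the number of evaluations of $T_i$, and of projections onto $K_i$, is*
$$O\Big(\frac{\Delta_n^2+M^5\ell_n^2}{h^2}\Big).$$

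(3) *If, in addition, $\omega(t)/t^\nu$ is nondecreasing for some $\nu\in(0,1]$, this number is $O_\nu\big((\Delta_n^2+\ell_n^2)/h^2\big)$.*

*Parts (2) and (3) require nothing of the other mapping beyond (C2).*

*Proof.* Each value of $k$ uses a bounded number of linear operations, and the two procedures use none. So (1) follows from (3.11).

Each trial uses at most two evaluations and two projections. In the $k$-th call of $\mathcal E_i$ in Step 3,
$$\frac{\rho^2}{\lambda}=\frac{d^2}{2\lambda_i}=\frac{\varepsilon\ell}{20000}.$$
By Lemma 2.3(1) with $\nu=0$, we may apply Lemma 3.1 with $\alpha=h/20000$. Since $h\le\ell$, this call makes $O(k\ell^2/h^2)$ trials. By (3.11), the total for Step 3 is
$$O(k_n^2\ell^2/h^2)=O\big((\Delta_n^2+\ell^2)/h^2\big).$$

In Step 5 we have $r_j=7d(3/4)^j\le(3/4)^j\ell$. By Lemma 3.2, Procedure $\mathcal F_i$ calls $\mathcal E_i$ only for $j<M$. By (3.6), the call with index $j$ has $\rho^2/\tau_j=\gamma_j\varepsilon\ell$, where
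$$\gamma_j=\frac{49}{16\cdot10^4}\cdot\frac{42\,(3/4)^j}{(j+6)(j+7)}\le1.$$
Take $\nu=0$ in case (2), and the given $\nu$ in case (3). By Lemma 2.3(1), we may apply Lemma 3.1 with $\alpha=\gamma_j^{1/(1+\nu)}h$. Including the stopping tests, the cost of Step 5 is therefore
$$O\Big(M+\frac{\ell^2}{h^2}\sum_{j<M}(j+1)^4\Big(\frac34\Big)^{2j\nu/(1+\nu)}\Big).$$
For $\nu=0$ this is $O(M^5\ell^2/h^2)$. For $\nu>0$ the series converges, and Lemma 2.3(2) gives $O_\nu(\ell^2/h^2)$. □

To show that these bounds are sharp, we need a bounded monotone mapping which reveals one coordinate at a time. Fix $\alpha>0$. For $t\in\mathbb R^m$, define the running maxima
$$\mu_0(t)=\max\{0,\max_jt_j-\alpha\},\qquad\mu_j(t)=\max\{\mu_0(t),t_1,\dots,t_j\},$$
and put $\Phi_j(t)=\mu_j(t)-\mu_{j-1}(t)\ge0$ for $1\le j\le m$. Their sum is
$$\sigma(t):=\sum_j\Phi_j(t)=\min\{\alpha,\max\{0,t_1,\dots,t_m\}\}.\tag{3.14}$$

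**Lemma 3.4.** *For all $t,t'\in\mathbb R^m$,*
$$2\langle\Phi(t)-\Phi(t'),t-t'\rangle\ge\|\Phi(t)-\Phi(t')\|^2+(\sigma(t)-\sigma(t'))^2.$$

*Proof.* Use primes for values at $t'$. We have $t_j\le\mu_j$, with equality when $\Phi_j>0$. Hence
$$(\Phi_j-\Phi_j')\big((t_j-\mu_j)-(t_j'-\mu_j')\big)\ge0.$$
Put $D_j=\mu_j-\mu_j'$, so that $\Phi_j-\Phi_j'=D_j-D_{j-1}$. Then
$$2\langle\Phi-\Phi',t-t'\rangle\ge2\sum_{j=1}^m(D_j-D_{j-1})D_j=\|\Phi-\Phi'\|^2+D_m^2-D_0^2.$$
Now $D_m=D_0+\sigma-\sigma'$. Also $D_0(\sigma-\sigma')\ge0$, because $\mu_0$ and $\sigma$ are both nondecreasing functions of $\max_jt_j$. Thus $D_m^2-D_0^2\ge(\sigma-\sigma')^2$. □

In the lower bounds, $H_1=H_2=H_3$ is infinite-dimensional. An *$N$-round method for $T_1$* knows all the data except $T_1$. In each of $N$ rounds it submits finitely many points and receives their images under $T_1$. It then returns finitely many candidates. Its choices are measurable functions of a random seed and of the earlier answers. Every method with at most $N$ evaluations of $T_1$ is of this kind.

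**Theorem 3.4.** *Let $\omega$ be a modulus, let $\varepsilon,\delta,\beta,R>0$, and put $\ell=\delta/\beta$. Assume that $3\varepsilon\le\omega(\ell)$, let $h\omega(h)=\varepsilon\ell$, and let*
$$N+1\le\frac{R^2}{144h^2}.$$
*Take $C=H_1$, $D=H_2$, $T_2=I$, $B_2=0$, $(u,v)=(0,0)$ and $B_1=\beta\langle e_0,\cdot\rangle e_0$, where $e_0$ is a unit vector. For every $N$-round method and every $\eta>0$, there is a strictly pseudocontractive mapping $T_1$ such that:*

(1) *$I-T_1$ has modulus $\omega$, $\Omega\ne\emptyset$ and $R_0\le R$;*

(2) *with probability at least $1-\eta$, no candidate $(x,y)$ satisfies both $\|x-T_1x\|\le\varepsilon$ and $\|B_1x-B_2y\|\le\delta$.*

*The same holds with the two indices interchanged.*

*Proof.* Choose $\alpha\in(0,\ell]$ with $\alpha\omega(\alpha)=3\varepsilon\ell$. Since $3h\omega(3h)\ge3\varepsilon\ell$, we have $\alpha\le3h$. Put
$$m=N+1,\qquad\kappa=\alpha/\ell\le1,\qquad L=\frac{\omega(\alpha)}{2\alpha}.$$
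For vectors $e_1,\dots,e_m$ such that $e_0,\dots,e_m$ are orthonormal, define
$$t_j(x)=\langle e_j+\kappa e_0,x\rangle+\alpha\Big(4-\frac jm\Big),\qquad Ax=L\sum_{j=1}^m\Phi_j(t(x))(e_j+\kappa e_0),$$
and let $T_1=I-A$.

We first verify (1), for any choice of the $e_j$. With primes denoting values at $x'$,
$$\|Ax-Ax'\|^2=L^2\big(\|\Phi-\Phi'\|^2+\kappa^2(\sigma-\sigma')^2\big).\tag{3.15}$$
By Lemma 3.4, this is at most $2L\langle Ax-Ax',x-x'\rangle$. So $T_1$ is strictly pseudocontractive and $A$ is $2L$-Lipschitz.

The entries of $\Phi$ are nonnegative with sum at most $\alpha$, so (3.15) is also at most $3L^2\alpha^2$. By the concavity of $\omega$,
$$\|Ax-Ax'\|\le\omega(\alpha)\min\{\|x-x'\|/\alpha,\,1\}\le\omega(\|x-x'\|).$$
At $x^*=-4\alpha\sum_{j=1}^me_j$ all the $t_j$ are negative, so $Ax^*=0$. Also $B_1x^*=0$ and $\|x^*\|=4\alpha\sqrt m\le R$. This proves (1).

Let $A^{[k]}$ be defined like $A$, using only the first $k$ coordinates $t_1(x),\dots,t_k(x)$. It does not depend on $e_{k+1},\dots,e_m$. If $|\langle e_j,x\rangle|\le\alpha/(2m)$ for $k\le j\le m$, then $t_j(x)\le t_k(x)$ for all $j>k$, and therefore
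$$Ax=A^{[k]}x.\tag{3.16}$$

We now choose $e_1,\dots,e_m$ successively. Simulate the method, answering round $k$ with $I-A^{[k]}$. Let $X_k$ be the random finite set submitted in round $k$, and let $X_m$ consist of the first components of the candidates. The sets $X_1,\dots,X_k$ are determined by the seed and by $e_1,\dots,e_{k-1}$.

As $e$ runs through an orthonormal sequence orthogonal to $e_0,\dots,e_{k-1}$, the maximum of $|\langle e,x\rangle|$ over $x\in X_1\cup\dots\cup X_k$ tends to zero for every seed. It therefore tends to zero in probability. So we can fix a nonrandom $e_k$ for which this maximum exceeds $\alpha/(2m)$ with probability at most $\eta/m$.

With probability at least $1-\eta$, we then have $|\langle e_j,x\rangle|\le\alpha/(2m)$ whenever $x\in X_k$ and $k\le j\le m$. On this event, (3.16) and induction show that the simulation is the true run on $T_1$.

On the same event, let $x\in X_m$ satisfy $\|B_1x\|\le\delta$. Then $\kappa|\langle e_0,x\rangle|\le\alpha$, so
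$$t_m(x)\ge3\alpha-\alpha-\alpha/2\ge\alpha.$$
By (3.14), $\sigma(t(x))=\alpha$. Consequently,
$$\|Ax\|\ge\langle Ax,e_0\rangle=L\kappa\alpha=\frac{\alpha\omega(\alpha)}{2\ell}=\frac{3\varepsilon}2>\varepsilon.\qquad\square$$

**Theorem 3.5.** *Let $\beta,\delta,R>0$ and $N+1<\beta R/(3\delta)$. Consider a deterministic method which knows all the data except $B_1$, and which makes $N$ queries $(x,b)\mapsto(B_1x,B_1^*b)$. There is a problem satisfying (C1)–(C4), with $A_1=0$, $A_2=0$, $\|B\|\le\beta$ and $R_0\le R$, on which its output $(x,y)\in C\times D$ has $\|B_1x-B_2y\|>\delta$.*

*Proof.* Put $m=N+1$ and $\alpha=R/\sqrt m$, and fix a unit vector $f_1$. Let $C=H_1$, $D=\{\alpha f_1\}$, $B_2=\frac\beta3I$ and $(u,v)=(0,\alpha f_1)$, and let $T_1,T_2$ be identity mappings. For orthonormal families $e_1,\dots,e_m$ and $f_1,\dots,f_m$, and with $f_{m+1}=0$, put
$$B_1x=\frac\beta3\sum_{j=1}^m\langle e_j,x\rangle(f_j-f_{j+1}).$$
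Then $\|B\|\le\beta$, and $(\alpha\sum_je_j,\alpha f_1)$ is a point of $\Omega$ at distance $R$ from $(u,v)$.

After the $k$-th query $(x^k,b^k)$, choose $e_k$ orthogonal to $x^1,\dots,x^k$ and to the earlier $e_j$. Choose $f_{k+1}$ orthogonal to $b^1,\dots,b^k$ and to the earlier $f_j$. Whatever the later choices of this kind, $B_1x^k$ and $B_1^*b^k$ involve only vectors already chosen, so the query can be answered. Finally, choose $e_m$ orthogonal to the earlier $e_j$, to all the $x^k$, and to the output $x$. Then
$$\Big\langle B_1x-B_2y,\sum_{j=1}^mf_j\Big\rangle=-\frac{\beta\alpha}3,$$
and so $\|B_1x-B_2y\|\ge\beta R/(3m)>\delta$. □

**Corollary 3.1.** *Consider the problems satisfying (C1)–(C4), in infinite-dimensional spaces, for which $A_i$ has modulus $\omega_i$, $\|B\|\le\beta$ and $R_0\le R$. Put $\ell=\delta/\beta$, and assume that $3\varepsilon_i\le\omega_i(\ell)$ and $R\ge24\ell$. Let $h_i,M_i$ be given by (2.4) for $(\omega_i,\varepsilon_i,\ell)$. For each $i$, assume one of the following:*

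(a) *$M_i^5\ell^2\le R^2$;*

(b) *$\omega_i(t)/t^{\nu_i}$ is nondecreasing for some $\nu_i\in(0,1]$.*

*Then the least worst-case numbers of evaluations of $T_1$, of $T_2$ and of the linear mappings with which a deterministic method finds an $(\varepsilon_1,\varepsilon_2,\delta)$-solution have the orders*
$$R^2/h_1^2,\qquad R^2/h_2^2,\qquad\beta R/\delta.$$
*The constants are absolute in case (a) and depend only on $\nu_i$ in case (b). The first stage of Algorithm 3.1, with these tolerances and $\beta_0=\beta$, attains all three orders at once. Randomization does not lower the first two.*

*Proof.* The upper bounds follow from Theorem 3.3 and $\Delta_1\le R$. The lower bounds follow from Theorems 3.4 and 3.5, since $R^2/(144h_i^2)\ge4$ and $\beta R/(3\delta)\ge8$. □

For $\omega_i(t)=L_it^{\nu_i}$, the optimal number of evaluations of $T_i$ in this range thus has order
$$R^2\Big(\frac{L_i\beta}{\varepsilon_i\delta}\Big)^{2/(1+\nu_i)}.\tag{3.17}$$

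**Corollary 3.2.** *Let $\omega_i(t)=L_it^{\nu_i}$ with $0<\nu_i\le1$, and fix $L_i,\beta,R$. As $\varepsilon\to0$, the three optimal counts for an $(\varepsilon,\varepsilon,\varepsilon)$-solution in the class of Corollary 3.1 have the orders*
$$\varepsilon^{-4/(1+\nu_1)},\qquad\varepsilon^{-4/(1+\nu_2)},\qquad\varepsilon^{-1}.$$
*On each fixed problem of this class, Algorithm 3.1 with any $\beta_0>0$ and $\varepsilon_{1,n}=\varepsilon_{2,n}=\delta_n=2^{-n}$ converges strongly to $P_\Omega(u,v)$. Its three cumulative counts for reaching accuracy $\varepsilon$ are $o(\varepsilon^{-4/(1+\nu_1)})$, $o(\varepsilon^{-4/(1+\nu_2)})$ and $o(\varepsilon^{-1})$.*

*Proof.* In this proof constants may depend on the fixed parameters. In (2.4) we have $h_i=\min\{\ell,(\varepsilon\ell/L_i)^{1/(1+\nu_i)}\}$, which has order $\varepsilon^{2/(1+\nu_i)}$. So Theorem 3.3 gives the upper bounds.

The hypothesis $3\varepsilon\le\omega_i(\varepsilon/\beta)$ of Theorem 3.4 holds for small $\varepsilon$, unless $\nu_i=1$ and $L_i<3\beta$. In that case we apply the theorem with the larger tolerance $\delta=3\beta\varepsilon/L_i$. Together with Theorem 3.5, this gives the lower bounds.

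On a fixed problem, $\beta$ is eventually constant and $\Delta_n\to0$. By Theorem 3.3, stage $n$ uses $o(2^{4n/(1+\nu_i)})$ evaluations of $T_i$ and $o(2^n)$ linear operations. Summing over the stages gives the last assertion. □

**Remark 3.1.** Theorem 3.4 applies to the algorithm of [4], with any fixed rule for choosing its parameters. The mappings $A$ in the proof are $2L$-Lipschitz with $L$ known in advance. Hence the Armijo search of [4] ends within a known number of trials, and all its trial points can be submitted in one round. Each iteration is then simulated by two rounds.

It follows that, on some problem satisfying the hypotheses of [4], none of the first $\lfloor N/2\rfloor$ iterates is an $(\varepsilon,\varepsilon,\delta)$-solution. Every iteration of that algorithm applies the linear mappings. With equal tolerances and $\nu$-Hölder data, it therefore needs at least order $\varepsilon^{-4/(1+\nu)}$ such applications in the worst case, whereas Algorithm 3.1 needs order $\varepsilon^{-1}$.

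**Remark 3.2.** Case (a) of Corollary 3.1 covers moduli far weaker than Hölder ones. Suppose that, as $t\to0$, $\omega_i(t)/t\to\infty$ and $\omega_i(t)$ is bounded by a multiple of $|\log t|^{-b}$ for some $b>5/2$. With all tolerances equal to $\varepsilon$, the number $M_i$ is at most a multiple of $\varepsilon^{-1/b}$. So the hypotheses of the corollary hold for all small $\varepsilon$.

## 4. Applications

We record two special cases.

### 4.1. Split fixed point problems.

Take $H_3=H_2$ and $B_2=I$, and let $\Theta=\{(x,y)\in F(T_1)\times F(T_2):y=B_1x\}$. Theorems 3.2 and 3.3 give the following.

**Corollary 4.1.** *Assume (C1)–(C3), (C5) and $\Theta\ne\emptyset$. Then Algorithm 3.1 converges strongly to $P_\Theta(u,v)$, and the counts of Theorem 3.3 hold.*

### 4.2. Split equality null point problem.

Let $A_i\colon H_i\to H_i$ be monotone, and let $Z=\{(x,y):A_1x=0,\ A_2y=0,\ B_1x=B_2y\}$. Take $C=H_1$, $D=H_2$ and $T_i=I-A_i$.

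**Corollary 4.2.** *Let $A_1,A_2$ be continuous, and assume (C3), (C5) and $Z\ne\emptyset$. Then Algorithm 3.1 converges strongly to $P_Z(u,v)$, and the counts of Theorem 3.3 hold. Under the hypotheses of Corollary 3.1, the order $R^2/h_i^2$ for the evaluations of $A_i$ is optimal for this problem as well.*

The last assertion holds because the mappings in Theorem 3.4 are defined on the whole space.

## 5. Examples

The following examples illustrate the hypotheses. We report no numerical experiments. In both examples $B_1$ and $B_2$ are arbitrary bounded linear mappings, and $(0,0)\in\Omega$.

**Example 5.1.** On $C=D=l_2$, let $T_1=T_2=I-A$, where $(Ax)_j=\max\{x_j,0\}^{j+1}$ for $j\ge1$. The mapping $A$ is monotone. Near any given point, all but finitely many coordinates stay below $1/2$, where the coordinate functions are $1$-Lipschitz. So $A$ maps $l_2$ into itself and is continuous.

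On the other hand, $\|A(2e_j)\|=2^{j+1}$ for the standard unit vectors $e_j$. Hence $T_1$ is not uniformly continuous, even on the closed ball of radius $2$. Theorem 3.2 applies to this problem, and [4, Theorem 3.2] does not.

**Example 5.2.** On $C=D=L_2[0,1]$, let
$$(A_ix)(s)=\operatorname{sgn}(x(s))\,\max\{|x(s)|-1,0\}^{\nu_i},\qquad\nu_1=\tfrac12,\quad\nu_2=\tfrac13.$$
These are the exponents of the scalar example in [4]. Each $A_i$ is monotone and not Lipschitz, and by Jensen's inequality it has modulus $2t^{\nu_i}$. The fixed points of $T_i=I-A_i$ are the functions with $|x|\le1$ almost everywhere.

By Corollary 3.2, accuracy $\varepsilon$ is reached after $o(\varepsilon^{-8/3})$ evaluations of $T_1$, $o(\varepsilon^{-3})$ evaluations of $T_2$, and $o(\varepsilon^{-1})$ linear operations.

## 6. Conclusions

Algorithm 3.1 converges strongly to the nearest solution of every consistent SEFPP with continuous pseudocontractive self-mappings. For the uniformly continuous mappings considered in [4], the cost of each mapping is governed by its own modulus, and the number of linear operations does not depend on the moduli. Under the hypotheses of Corollary 3.1, and for all Hölder moduli with small equal tolerances, the three counts are simultaneously optimal in infinite-dimensional spaces.

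We do not claim that the term $M^5\ell^2/h^2$ is optimal for moduli which decay extremely slowly. We have also not determined the optimal counts when $\varepsilon_i$ is much larger than $\omega_i(\delta/\beta)$. The upper bounds of Theorem 3.3 remain valid in both situations.
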